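# $\ell_p$ Sensitivities Cannot Be Sketched Unless $p=2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Leverage scores can be approximated in input-sparsity time because, once a subspace embedding of the matrix is known, the score of a row can be read from $O(\log n)$ random linear measurements of that row. The algorithms of Padmanabhan, Woodruff, and Zhang for $\ell_p$ sensitivities also start from a subspace embedding, but they have no counterpart of this Johnson–Lindenstrauss step.

We prove that no counterpart exists. For every fixed $p\ge1$ other than $2$, a linear sketch that approximates the $\ell_p$ sensitivity of a $d$-dimensional row within a factor $d^{o(1)}$ needs $d^{1-o(1)}$ measurements. Known bounds for sketching norms give only $d^{2/p-1}$, up to logarithms, for $p<2$, and we know of no earlier bound for $p>2$. We also show that the factor $d^{|1-p/2|}$ obtained from Lewis weights is optimal, up to logarithms, for sketches of polylogarithmic size. Both bounds are unconditional, and both extend to estimating the maximum sensitivity of a tall matrix from adaptive matrix-vector products.

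## 1 Introduction

A standard way to speed up regression on a matrix $\mathbf A\in\mathbb R^{n\times d}$ with $n\gg d$ is to keep a small weighted sample of its rows. Sensitivity sampling [LS10] picks each row according to the largest share of the objective that it can carry. For $\ell_p$ objectives this can need far fewer rows than Lewis weight sampling [WY23], which raises the question of how cheaply sensitivities can be estimated.

For $p=2$ the sensitivities are the leverage scores, and the fast algorithm has two steps [SS11, DMMW12]. It first computes a subspace embedding $\mathbf B$ of $\mathbf A$. It then multiplies $\mathbf A$ by $O(\log n)$ random vectors derived from $\mathbf B$ and reads each score from the corresponding short row. The second step is what avoids $\mathrm{poly}(d)$ work per row. Fast algorithms for Lewis weights use this procedure as a subroutine [CP15].

Padmanabhan, Woodruff, and Zhang [PWZ23] asked how far these ideas extend to $p\ne2$. The first step carries over, and their algorithms evaluate sensitivities with respect to an $\ell_p$ subspace embedding. In place of the second step they merge or discard rows. This costs an additive error when estimating all sensitivities, and a factor $d^{p/2}$ when estimating the largest. We show that the second step is unavailable for every $p\neq2$, and we determine the accuracy that a sketch of polylogarithmic size can reach.

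### 1.1 Our contributions

We work with sensitivities relative to a known matrix, as in [PWZ23].

**Definition 1.1 ($\ell_p$ sensitivities).** For a matrix $\mathbf B$ with $d$ linearly independent columns and $\mathbf a\in\mathbb R^d$, let
$$\sigma_p^{\mathbf B}(\mathbf a)=\max_{\mathbf x\ne0}\frac{|\mathbf a^\top\mathbf x|^p}{\|\mathbf B\mathbf x\|_p^p}.$$
The maximum sensitivity of a matrix $\mathbf A$ with rows $\mathbf a_i$ is $\|\boldsymbol\sigma_p(\mathbf A)\|_\infty=\max_i\sigma_p^{\mathbf A}(\mathbf a_i)$. A *$K$-approximation* of $\sigma$ is a number in $[\sigma,K\sigma]$.

**Definition 1.2 (Sketches).** A *$K$-approximate sketch of size $m$* for $\mathbf B$ consists of a random matrix $\mathbf S\in\mathbb R^{m\times d}$ and an estimator. For every $\mathbf a$, the estimator must map $(\mathbf S,\mathbf S\mathbf a)$ to a $K$-approximation of $\sigma_p^{\mathbf B}(\mathbf a)$ with probability at least $2/3$. Both may depend arbitrarily on $\mathbf B$, with no limit on time or precision.

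Throughout, $p\in[1,\infty)\setminus\{2\}$ is fixed and constants may depend on it.

**(1) A nearly linear lower bound.** For $p=2$, constant size gives a constant factor. Our main result is that for every other $p$, the trivial size $d$ is nearly optimal.

**Theorem 1.3 (Sketching one sensitivity; informal version of Theorem 3.4).** *Let $K\ge1$ and $\eta=\log(K\log d)/\log d$. There is an $\widetilde O(d)\times d$ matrix for which every $K$-approximate sketch has size at least*
$$d^{\,1-O(\eta\log(2+1/\eta))}.$$

For constant $K$ this is $d/(\log d)^{O(\log\log d)}$, and for $K=d^{\epsilon}$ with small $\epsilon$ it is $d^{1-O(\epsilon\log(1/\epsilon))}$. The exponent of the optimal sketch size therefore jumps from $0$ at $p=2$ to $1$ on both sides of it.

**(2) Optimality of Lewis weights.** Lewis weights give a sketch of constant size with $K=O(d^{|1-p/2|})$; see Fact 2.1. Any polynomial improvement of this factor requires polynomial size.

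**Theorem 1.4 (Small sketches; informal version of Theorem 3.6).** *There is an $O(d)\times d$ matrix for which every $K$-approximate sketch of size $m$ has*
$$K=\Omega\!\left(\frac{d^{1-p/2}}{(m\log d)^{p/2}}\right)\ \text{ if }p<2,\qquad K=\Omega\!\left(\frac{d^{p/2-1}}{m^{3p/4-1}}\right)\ \text{ if }p>2.$$

The case $p<2$ is a known bound for sketching $\ell_{p/(p-1)}$, which we include for completeness. The new case is $p>2$.

**(3) Estimating the maximum sensitivity.** Suppose that an algorithm receives a subspace embedding of $\mathbf A$ for free. It may then adaptively request *right products* $\mathbf A\mathbf x$ and *left products* $\mathbf A^\top\mathbf y$. Right products implement the Johnson–Lindenstrauss step. Left products implement the row sampling and row hashing of [PWZ23].

**Theorem 1.5 (Matrix-vector products; informal version of Theorem 4.1).** *Let $d^{p+9}\le n\le2^d$. Suppose an algorithm $K$-approximates $\|\boldsymbol\sigma_p(\mathbf A)\|_\infty$ using $m$ right products and at most $n/d^9$ left products. Then $m$ and $K$ obey the lower bounds of Theorems 1.3 and 1.4.*

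The same holds for estimating all sensitivities, since they determine the maximum. Thus a constant factor needs $d^{1-o(1)}$ right products, whereas $d$ of them reveal the whole matrix. For $n=\mathrm{poly}(d)$ in this range and polylogarithmically many right products, the best factor is $\widetilde\Theta(d^{|1-p/2|})$. With that budget, neither the factor $\sqrt d$ of [PWZ23] for $p=1$ nor the factor $d^{p/2-1}$ of [Pad26] for $p>2$ can be improved by more than logarithms.

These are bounds on measurements, not on running time. They do not cover algorithms that adaptively choose different measurements for every row.

### 1.2 Related work

The algorithmic study of $\ell_p$ sensitivities was initiated in [PWZ23], whose hardness result is a reduction from $\ell_p$ regression. Recent work computes Lewis weights from few rounds of leverage scores [GSZ26, Pad26]. Padmanabhan [Pad26] uses them to improve the factor for the maximum sensitivity from $d^{p/2}$ to $d^{p/2-1}$ when $p>2$. The subspace sketch problem [LWW21] compresses the matrix, whereas here the matrix is known and the row is compressed. For the matrix-vector model, see [SWYZ21].

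The closest earlier bounds come from $\mathbf B=\mathbf I$, where the task is to sketch the $\ell_q$ norm with $q=p/(p-1)$. For $p<2$ this takes $\widetilde\Theta(d^{2/p-1})$ measurements [PW12, ANPW13], and for $p>2$ it takes $O(1)$ [Ind06]. Andoni, Krauthgamer, and Razenshteyn [AKR18] derive bit lower bounds for general norms from non-embeddability. By Fact 2.1, their embedding theorem cannot give more than $d^{|1/2-1/p|}$ here.

We borrow several ideas. Moment matching under Gaussian noise goes back to [LNS99, CL11], and moment matching also underlies sketching lower bounds for Schatten norms [Yan26]. Scattering a secret over a hidden tuple of positions is the idea of hidden hypermatching [VY11]. Our fingerprints are finite-field tensor-train projections (compare [RR20]), modified one variable at a time as in the sum-check protocol [LFKN92]. Theorem 1.4 uses a subspace of Kashin's type [Kas77] and the small-ball method [KM15].

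## 2 Notation and preliminaries

We let $1/p+1/q=1$, take logarithms to base $2$, and assume that $d$ is sufficiently large. We write $\mathrm{TV}$ for total variation distance, and $\widetilde O$ hides powers of $\log d$. Lemmas 2.3 and 2.4 are proved in Appendix A.

**Sensitivities as norms.** The function $\|\mathbf a\|_{\mathbf B}:=\sigma_p^{\mathbf B}(\mathbf a)^{1/p}$ is the norm dual to $\mathbf x\mapsto\|\mathbf B\mathbf x\|_p$. Hölder's inequality gives $\|\mathbf B^\top\mathbf f\|_{\mathbf B}\le\|\mathbf f\|_q$.

**Fact 2.1 ([Lew78]).** *For every $\mathbf B$ there is an invertible $\mathbf M$ such that $\|\mathbf M\mathbf a\|_2\le\|\mathbf a\|_{\mathbf B}\le d^{|1/2-1/p|}\|\mathbf M\mathbf a\|_2$ for all $\mathbf a$.*

Hence $O(1)$ Gaussian measurements of $\mathbf M\mathbf a$ form an $O(d^{|1-p/2|})$-approximate sketch. Given a subspace embedding, $O(\log n)$ right products give this factor for all rows at once.

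**Hard instances.** All our lower bounds come from the following objects.

**Definition 2.2.** An *$(m,K)$-hard instance* is a matrix $\mathbf B$ together with distributions $\mathcal D_0,\mathcal D_1$ on $\mathbb R^d$ such that:

1. $\|\mathbf a\|_{\mathbf B}\le1$ under $\mathcal D_0$, and $4K^{1/p}\le\|\mathbf a\|_{\mathbf B}\le d$ under $\mathcal D_1$;
2. for every $\mathbf S\in\mathbb R^{m\times d}$, the two laws of $\mathbf S\mathbf a$ are at TV distance at most $0.1$.

Such an instance rules out $K$-approximate sketches of size $m$, since a sketch would distinguish the two laws with advantage $1/3$. By conditioning, it suffices to verify item 1 with probability $0.97$ under each distribution, and item 2 with $0.04$ in place of $0.1$.

**Moment matching.** Low moments do not determine the $q$-th absolute moment, and Gaussian noise hides everything except low moments.

**Lemma 2.3.** *For $q\in(1,2)\cup(2,4)$ there is $C_0\ge1$ with the following property. Let $\Gamma\ge2$, let $t\ge2$ be an integer, and let $0<\varepsilon\le(\Gamma t)^{-C_0}$. Then there are distributions $\mu_0,\mu_1$ on $[-1,1]$ with the same first $t$ moments such that*
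$$\mathbb E_{\mu_1}|\zeta|^q\ge\Gamma\left(\mathbb E_{\mu_0}|\zeta|^q+\varepsilon^q\right).$$

**Lemma 2.4.** *Let $\mu_0,\mu_1$ on $[-1,1]$ have the same first $t$ moments. Let $\mathbf g$ be an independent standard Gaussian vector, and fix $\mathbf v$ with $\|\mathbf v\|_2^2\le t/11$. The laws of $\mathbf g+\zeta\mathbf v$ for $\zeta\sim\mu_0$ and $\zeta\sim\mu_1$ are at TV distance at most $2^{-t}$.*

## 3 Lower bounds for sketching sensitivities

Our hard row encodes almost $d$ hidden numbers $\zeta_c$, and its norm is essentially proportional to $\|\boldsymbol\zeta\|_q$. Each $\zeta_c$ is recorded $k$ times, with independent noise, at $k$ random positions. A small sketch sees few copies of any one $\zeta_c$. By Lemma 2.4 it then learns only low moments, and by Lemma 2.3 this is not enough.

The difficulty is that $\mathbf B$ is fixed in advance. It must average the copies that belong together, although there are far more than $d$ possible placements. We therefore attach to each copy a short fingerprint of the entire placement, and build into $\mathbf B$ a route along which the fingerprint steers one copy to the next. Fingerprint collisions create errors along the route. These errors are negligible in $\ell_{\max(p,q)}$ because $\max(p,q)>2$.

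In Sections 3.1 and 3.2 we assume $p>4/3$, so that $q<4$. We put
$$r=\min(p,q),\qquad \bar r=\max(p,q),\qquad\chi=\lceil3\bar r/(\bar r-2)\rceil,$$
and we let $\mathbb F$ be a field of prime order $P$.

### 3.1 Fingerprints that can read any coordinate

Let $T=2^b$, and index the coordinates of $\mathbf x\in\mathbb F^T$ by $\beta\in\{0,1\}^b$. A *seed* $\theta$ is a uniformly random element of a coordinate space $\Theta$ over $\mathbb F$. A *fingerprint* is a family $H=(H_\theta)_{\theta\in\Theta}$ of linear maps from $\mathbb F^T$ to a common space $\mathcal V$.

We call $H'$ a *fold* of $H$ if $H'_\theta=Q_uH_\theta$, where $u$ is a block of coordinates of $\theta$ on which $H$ does not depend, and the linear maps $Q_u$ satisfy
$$\sum_{e\in\mathcal V\setminus\{0\}}\Pr_u[Q_ue=0]^{\bar r}\le P^{-2\bar r}.\tag{3.1}$$
Two fingerprints are *adjacent* if one is a fold of the other.

**Lemma 3.1.** *There are a seed space with $|\Theta|\le P^{2\chi^2b}$ and a fingerprint $H^{\mathrm{home}}$ with the following property. For each $\beta$, a path of $2\chi b$ steps between adjacent fingerprints leads from $H^{\mathrm{home}}$ to a fingerprint whose first output coordinate is $x_\beta$ for every seed. All fingerprints on the path have $\dim\mathcal V\le2\chi^2$.*

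*Proof.* For $\chi\le a<2\chi$ and $u\in\mathbb F^{a-1}$, define $Q_u:\mathbb F^{a+1}\to\mathbb F^a$ by
$$Q_uv=(v_1,\ v_2+u_1v_{a+1},\ \dots,\ v_a+u_{a-1}v_{a+1}).$$
We first check that $Q_u\otimes I_\chi$ satisfies (3.1). View its argument $e$ as an $(a+1)\times\chi$ matrix. It lies in the kernel exactly when its first row is zero and, for $1\le l<a$, row $l+1$ is $-u_l$ times the last row. So a nonzero $e$ is killed by at most one $u$, and at most $P^{a-1+\chi}$ matrices are killed by some $u$. The sum in (3.1) is therefore at most
$$P^{\chi-(a-1)(\bar r-1)}\le P^{-\chi(\bar r-2)+\bar r-1}\le P^{-2\bar r}.$$
Fixed permutations of the input or output coordinates do not affect this bound.

Let $\theta=(\theta_1,\dots,\theta_b)$, where $\theta_j$ consists of blocks $u_{j,a}\in\mathbb F^{a-1}$ for $\chi\le a<2\chi$. The product $Q(\theta_j)=Q_{u_{j,\chi}}\cdots Q_{u_{j,2\chi-1}}$ maps $\mathbb F^{2\chi}$ to $\mathbb F^\chi$ and preserves the first coordinate. Let $J$ be the $2\times2$ swap matrix. Starting from $U_0=V_b=(1,0,\dots,0)^\top\in\mathbb F^{\chi\times1}$, define
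$$U_j=Q(\theta_j)(U_{j-1}\otimes J^{\beta_j}),\qquad V_{j-1}=Q(\theta_j)(I_2\otimes V_j),\qquad H^{(j)}=U_j\otimes V_j.$$
Here $U_j$ is $\chi\times2^j$ and $V_j$ is $\chi\times2^{b-j}$. The fingerprint $H^{\mathrm{home}}:=H^{(0)}$ does not depend on $\beta$. By induction, the first row of $U_j$ is the indicator of $(\beta_1,\dots,\beta_j)$. Hence the first coordinate of $H^{(b)}\mathbf x$ is $x_\beta$.

Finally, $Z_j=U_{j-1}\otimes I_2\otimes V_j$ does not depend on $\theta_j$, and
$$H^{(j-1)}=(I_\chi\otimes Q(\theta_j))Z_j,\qquad H^{(j)}=(Q(\theta_j)\otimes I_\chi)(I_\chi\otimes J^{\beta_j}\otimes I_\chi)Z_j.$$
Applying the factors of $Q(\theta_j)$ one at a time, we reach each of these from $Z_j$ by $\chi$ folds. ∎

### 3.2 Constructing the matrix

Fix integers $h$ and $k$ with $h^2\le T$ and $k\le P$. A *state* is a pair $\omega=(\mathbf z,\mathbf x)\in\mathbb F^h\times\mathbb F^T$. Regard $h^2$ of the entries of $\mathbf x$ as the coefficients of $h$ polynomials of degree less than $h$. For $i\in[k]$, let $\Lambda_i\mathbf x\in\mathbb F^h$ list their values at $i$. For a uniformly random state, the vectors $\mathbf z+\Lambda_i\mathbf x$ are uniform and $h$-wise independent.

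**The route.** A *stage* is a pair $(\Lambda,H)$ of an $h\times T$ matrix and a fingerprint. The route starts at $(\Lambda_1,H^{\mathrm{home}})$. To get from $(\Lambda_i,H^{\mathrm{home}})$ to $(\Lambda_{i+1},H^{\mathrm{home}})$, it does the following for each $\beta$ in turn:

- It follows the path of Lemma 3.1, keeping $\Lambda$ fixed.
- It replaces column $\beta$ of $\Lambda$ by that of $\Lambda_{i+1}$, keeping $H$ fixed.
- It follows the path back.

The route has $L\le kT(4\chi b+1)$ stages. Let $\tau_i$ be the stage at which it has completed $i-1$ of these rounds, so that this stage is $(\Lambda_i,H^{\mathrm{home}})$.

**Layers and cells.** Each stage $\tau=(\Lambda,H)$ has a *layer* of real coordinates indexed by $\mathbb F^h\times\Theta\times\mathcal V$. The coordinates with a given first index form a *cell*. The state $\omega$ *occupies* the cell $\mathbf z+\Lambda\mathbf x$. Let $\mathbf e_\tau(\omega)$ be the indicator vector of
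$$\{(\mathbf z+\Lambda\mathbf x,\ \theta,\ H_\theta\mathbf x):\theta\in\Theta\},$$
and let $\mathbf y(\omega)$ be the concatenation of these vectors over all stages.

*On layers, all norms and inner products give each coordinate weight $1/|\Theta|$.* Thus $\mathbf e_\tau(\omega)$ has norm $1$ for every exponent. Define
$$\mathsf K_\tau(\omega,\omega')=\langle\mathbf e_\tau(\omega),\mathbf e_\tau(\omega')\rangle=\mathbb 1[\mathbf z+\Lambda\mathbf x=\mathbf z'+\Lambda\mathbf x']\cdot\Pr_\theta[H_\theta\mathbf x=H_\theta\mathbf x'].$$

**Lemma 3.2.** *For each state $\omega$ and $i\in[k]$ there is a vector $\boldsymbol\psi_i(\omega)$, supported on cells occupied by $\omega$, such that $\|\boldsymbol\psi_i(\omega)\|_{\bar r}\le L/P^2$ and*
$$\langle\boldsymbol\psi_i(\omega),\mathbf y(\omega')\rangle=\mathsf K_{\tau_i}(\omega,\omega')-\mathsf K_{\tau_1}(\omega,\omega')\quad\text{for all }\omega'.$$

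*Proof.* We express the change in $\mathsf K$ at each step of the route, and then add.

Suppose that a step changes column $\beta$ of $\Lambda$. At that step $H_\theta\mathbf x=H_\theta\mathbf x'$ forces $x_\beta=x'_\beta$, and in that case $\Lambda(\mathbf x-\mathbf x')$ does not change. So $\mathsf K$ does not change.

Otherwise the step joins $(\Lambda,H)$ and $(\Lambda,H')$, in some order, with $H'_\theta=Q_uH_\theta$. Put $\kappa(e)=\Pr_u[Q_ue=0]$ for $e\ne0$, and $\kappa(0)=0$. Since $H$ does not depend on $u$,
$$\Pr_\theta[H'_\theta\mathbf x=H'_\theta\mathbf x']-\Pr_\theta[H_\theta\mathbf x=H_\theta\mathbf x']=\mathbb E_\theta\,\kappa(H_\theta\mathbf x'-H_\theta\mathbf x).$$
Define $\boldsymbol\psi$ on the layer of $(\Lambda,H)$ by $\boldsymbol\psi(\mathbf z+\Lambda\mathbf x,\theta,v)=\kappa(v-H_\theta\mathbf x)$, and let it vanish on all other cells. The change in $\mathsf K$ is then $\pm\langle\boldsymbol\psi,\mathbf y(\omega')\rangle$, with the sign given by the direction of the step. By (3.1), $\|\boldsymbol\psi\|_{\bar r}\le P^{-2}$. ∎

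**The column space.** Our ambient space $\mathbb R^N$ is the direct sum of $k$ *ports* and $k$ *tracks*. Port $i$ is a copy of layer $\tau_i$. Each track is a copy of all $L$ layers, and a superscript $(i)$ places a vector in track $i$. For $\mathbf s\in\mathbb R^k$, let $\Phi_\omega\mathbf s$ equal $s_i\mathbf e_{\tau_i}(\omega)$ on port $i$, for each $i$, and vanish on the tracks.

**Lemma 3.3.** *There is a subspace $\mathcal C\subseteq\mathbb R^N$ such that, for every state $\omega$:*

*(a) $\Phi_\omega\mathbf 1+\mathbf u\in\mathcal C$ for some $\mathbf u$ with $\|\mathbf u\|_p\le kL/P$;*

*(b) for every $\mathbf s\perp\mathbf 1$, we have $\Phi_\omega\mathbf s+\mathbf v\in\mathcal C^\perp$ for some $\mathbf v$ with $\|\mathbf v\|_q\le\|\mathbf s\|_1L/P$.*

*The vectors $\mathbf u$ and $\mathbf v$ are supported on the track cells occupied by $\omega$.*

*Proof.* For a subspace $E\subseteq\mathbb R^k$, let $\mathcal W_E$ be the span of the vectors
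$$\Phi_{\omega'}\mathbf s'+P^{-1}\sum_is'_i\,\mathbf y(\omega')^{(i)}\tag{3.2}$$
over all states $\omega'$ and all $\mathbf s'\in E$. For $\mathbf s\in E^\perp$, consider
$$\Phi_\omega\mathbf s-P\sum_is_i\,\boldsymbol\psi_i(\omega)^{(i)}.\tag{3.3}$$
By Lemma 3.2, the inner product of (3.2) and (3.3) is
$$\sum_is_is'_i\mathsf K_{\tau_i}-\sum_is_is'_i(\mathsf K_{\tau_i}-\mathsf K_{\tau_1})=\mathsf K_{\tau_1}\sum_is_is'_i=0,$$
where each $\mathsf K$ is evaluated at $(\omega,\omega')$. So (3.3) lies in $\mathcal W_E^\perp$.

The track part of (3.2) has $r$-norm at most $\|\mathbf s'\|_1L/P$. The track part of (3.3) has $\bar r$-norm at most $\|\mathbf s\|_1L/P$. If $p<2$, take $E=\mathrm{span}(\mathbf 1)$ and $\mathcal C=\mathcal W_E$. If $p>2$, take $E=\mathbf 1^\perp$ and $\mathcal C=\mathcal W_E^\perp$. ∎

Let the columns of $\mathbf B$ be a basis of $\mathcal C$. Up to a fixed factor coming from the weights, $\|\mathbf B^\top\mathbf f\|_{\mathbf B}$ equals
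$$\mathsf N(\mathbf f):=\max_{0\ne\mathbf c\in\mathcal C}\frac{\langle\mathbf f,\mathbf c\rangle}{\|\mathbf c\|_p}.$$
This seminorm vanishes on $\mathcal C^\perp$ and is at most $\|\mathbf f\|_q$.

### 3.3 Proving the nearly linear bound

Call two states *disjoint* if they occupy different cells at every stage. Algorithm 1 defines our two distributions. Its parameters are fixed in the proof below.

> **Algorithm 1: Sampling a Hard Row**
>
> **Input:** A distribution $\mu\in\{\mu_0,\mu_1\}$
>
> **Output:** A row $\mathbf a$
>
> 1. For $c=1,\dots,M$, draw $\omega_c$ uniformly among the states disjoint from $\omega_1,\dots,\omega_{c-1}$. Write $\Phi_c=\Phi_{\omega_c}$.
> 2. For each $c$, independently draw $\zeta_c\sim\mu$ and a standard Gaussian $\mathbf g_c\in\mathbb R^k$.
> 3. Draw $\mathbf g\in\mathbb R^N$, standard Gaussian for the weighted inner product.
> 4. Set $\mathbf f=\sum_c\Phi_c(\zeta_c\mathbf 1+\mathbf g_c)+\delta\mathbf g$ and return $\mathbf a=\mathbf B^\top\mathbf f$.

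**Theorem 3.4.** *For each $p\in[1,\infty)\setminus\{2\}$ there is a constant $C$ such that the following holds. Let $K\ge1$ and $\eta=\log(K\log d)/\log d$, and suppose that*
$$1\le m\le d^{\,1-C\eta\log(2+1/\eta)}.$$
*Then there is an $(m,K)$-hard instance with $d$ columns and $\widetilde O(d)$ rows.*

*Proof.* We first treat $p>4/3$.

**Parameters.** Let $C_1$ be the constant in (3.5) below, which depends only on $q$, and let $C_2=100(1+C_1)$. Set
$$\Gamma=2(10C_2K^{1/p})^q,\qquad t=\lceil11\log d\rceil,\qquad k=\lceil(\Gamma t)^{2C_0}\rceil,\qquad\varepsilon=k^{-1/2}.$$
Take $\mu_0,\mu_1$ from Lemma 2.3 and a prime $P\in[k^7,2k^7]$. Further set
$$h_0=\lfloor\log_Pd\rfloor,\qquad b=\lceil2\log(2+h_0)\rceil,\qquad w=2\chi^2(b+1)+1,$$
$$h=h_0-w,\qquad M=P^{h-1},\qquad\delta=P^{-2w-2}.$$
We have $\log P=\Theta(\eta\log d)$ and $w=O(\log(2+1/\eta))$. For large $C$, the hypothesis on $m$ therefore gives
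$$1\le m\le dP^{-5w-7}\le P^{h-4w-6}.$$
In particular, $h\ge2$. Also $L=O(k\log^3d)\le k^5$, so $L/P\le k^{-2}$. There are $k+kL\le P$ layers in total, so $N\le P^{h+w}\le d$. If $\mathbf B$ has fewer than $d$ columns, we replace it by $\mathrm{diag}(\mathbf B,\mathbf I)$ and pad $\mathbf a$ with zeros. The resulting matrix has at most $2d$ rows.

A uniformly random state occupies a uniformly random cell at each stage. So in Step 1, the excluded states form a fraction at most $ML/P^h\le1/2$ of all states.

**The norms are far apart.** The vectors $\Phi_c\mathbf 1$ have disjoint supports. So do the vectors $\Phi_c\mathbf 1+\mathbf u_c\in\mathcal C$ from Lemma 3.3(a), and each of them has $p$-norm at most $2k^{1/p}$. The inner product of $\Phi_{c'}\mathbf 1$ with $\Phi_c\mathbf 1+\mathbf u_c$ is $k$ if $c=c'$ and $0$ otherwise. Testing against linear combinations of the latter vectors gives the lower bound in
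$$\tfrac12k^{1/q}\|\boldsymbol\lambda\|_q\le\mathsf N\Big(\sum_c\lambda_c\Phi_c\mathbf 1\Big)\le k^{1/q}\|\boldsymbol\lambda\|_q\qquad\text{for all }\boldsymbol\lambda\in\mathbb R^M.\tag{3.4}$$
The upper bound follows from $\mathsf N\le\|\cdot\|_q$.

Put $Z=(kM)^{1/q}$. We claim that
$$\mathbb E\,\mathsf N\Big(\sum_c\Phi_c\mathbf g_c+\delta\mathbf g\Big)\le C_1Z\varepsilon.\tag{3.5}$$
Write $\mathbf g_c=\bar g_c\mathbf 1+\mathbf s_c$ with $\mathbf s_c\perp\mathbf 1$. There are three contributions.

- Each $\bar g_c$ has variance $\varepsilon^2$. By (3.4), these terms contribute $O(Z\varepsilon)$.
- By Lemma 3.3(b) and disjointness, $\mathsf N(\sum_c\Phi_c\mathbf s_c)\le k^{-2}(\sum_c\|\mathbf s_c\|_1^q)^{1/q}$. This has expectation $O(M^{1/q}/k)$.
- The entries of $\mathbf g$ have variance $|\Theta|\le P^w$, and $N\le MP^{w+1}$. Hence $\mathbb E\|\delta\mathbf g\|_q=O(M^{1/q}/P)$.

This proves (3.5). Let $\gamma=(\mathbb E_{\mu_0}|\zeta|^q+\varepsilon^q)^{1/q}\ge\varepsilon$. Under $\mu_0$, (3.4), (3.5), and Markov's inequality give $\mathsf N(\mathbf f)\le C_2Z\gamma$ with probability at least $0.99$.

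Under $\mu_1$, the sum $\sum_c|\zeta_c|^q$ has mean at least $M\Gamma\gamma^q\ge\Gamma$, and its variance is at most its mean. So it is at least $M\Gamma\gamma^q/2$ with probability at least $1-4/\Gamma\ge0.99$. With probability at least $0.98$ we then have both
$$\mathsf N(\mathbf f)\ge\left(\tfrac12(\Gamma/2)^{1/q}-C_2\right)Z\gamma\ge4K^{1/p}C_2Z\gamma$$
and
$$\mathsf N(\mathbf f)\le Z+C_2Z\gamma\le(1+\sqrt k)\,C_2Z\gamma.$$
Since $1+\sqrt k\le d$, rescaling $\mathbf a$ gives item 1 of Definition 2.2.

**The sketches are close.** Fix $\mathbf S$. The sketch $\mathbf S\mathbf a$ is a function of $\Pi\mathbf f$, for an orthogonal projection $\Pi$ of rank at most $m$. Call a port cell *heavy* if it supports a unit vector $\mathbf e$ with $\|\Pi\mathbf e\|_2>\delta/k$. Distinct cells are orthogonal and $\mathrm{Tr}\,\Pi\le m$, so at most $mk^2/\delta^2\le P^{h-1}$ cells are heavy.

Let $\pi_i$ be the fraction of cells in port $i$ that are heavy. Then $\sum_i\pi_i\le1/P$. By $h$-wise independence, a uniformly random state occupies $h$ or more heavy cells with probability at most $(\sum_i\pi_i)^h\le P^{-h}$. The conditioning in Step 1 at most doubles this. So, except with probability $2MP^{-h}=2/P$, every $\omega_c$ occupies fewer than $h$ heavy cells. The states have the same law under $\mu_0$ and $\mu_1$, and we now fix states with this property.

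Switch the laws of $\zeta_1,\dots,\zeta_M$ from $\mu_0$ to $\mu_1$ one at a time. When switching $\zeta_c$, fix $\zeta_{c'}$ and $\mathbf g_{c'}$ for all $c'\ne c$. Let $I\subseteq[k]$ be the set of ports in which $\omega_c$ occupies a heavy cell, and put $\mathbf v=\delta^{-1}\Pi\Phi_c(\mathbf 1-\mathbf 1_I)$. By the definition of heavy cells, $\|\mathbf v\|_2\le1$. Up to a fixed vector, $\Pi\mathbf f$ equals
$$\Pi\Phi_c(\mathbf g_c+\zeta_c\mathbf 1_I)+\delta\,\Pi(\mathbf g+\zeta_c\mathbf v).$$
This is a function of $(\mathbf g_c,\mathbf g)+\zeta_c(\mathbf 1_I,\mathbf v)$, and $\|(\mathbf 1_I,\mathbf v)\|_2^2\le h\le t/11$. By Lemma 2.4, the switch changes the law by at most $2^{-t}$. The total distance is at most $2/P+M2^{-t}=o(1)$, which gives item 2.

**The case $1\le p\le4/3$.** Take the instance above for the exponent $3/2$ and the factor $(2K^{1/p})^{3/2}$. This changes $\eta$ by at most a constant factor. Stable random variables embed $\ell_{3/2}$ isometrically in $L_p$. For $1\le p<2$, every $d$-dimensional subspace of $L_p$ embeds in $\ell_p^{\widetilde O(d)}$ with distortion $2$ [BLM89]. So some $\mathbf B'$ with $\widetilde O(d)$ rows satisfies
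$$\|\mathbf B\mathbf x\|_{3/2}\le\|\mathbf B'\mathbf x\|_p\le2\|\mathbf B\mathbf x\|_{3/2}\quad\text{for all }\mathbf x.$$
The new dual norm lies between half the old one and the old one. The same distributions are therefore $(m,K)$-hard for $\mathbf B'$. ∎

**Remark 3.5.** By duality, $\|\mathbf B^\top\mathbf f\|_{\mathbf B}$ is the $\ell_q$ distance from $\mathbf f$ to $\ker\mathbf B^\top$. Applying a linear right inverse of $\mathbf B^\top$ to the hard rows gives a consequence for regression. For every $q\in(1,\infty]\setminus\{2\}$, estimating the optimal $\ell_q$ regression cost within a constant factor needs $N^{1-o(1)}$ nonadaptive linear measurements of the response $\mathbf f\in\mathbb R^N$, even when the design matrix is known.

### 3.4 Optimality of Lewis weights for small sketches

For $p>2$ we use a random matrix. A combination of few of its rows has small sensitivity, yet in any $m$ fixed directions it is spread enough to mask a Gaussian vector of large sensitivity.

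**Theorem 3.6.** *There is a constant $c>0$ such that an $(m,K)$-hard instance with $O(d)$ rows exists whenever $1\le m\le d$ and*
$$1\le K\le\begin{cases}c\,d^{1-p/2}/(m\log d)^{p/2}&\text{if }p<2,\\ c\,d^{p/2-1}/m^{3p/4-1}&\text{if }p>2.\end{cases}$$

*Proof.* We may assume that $\mathbf S$ has orthonormal rows. Let $\mathbf g\in\mathbb R^d$ be standard Gaussian.

**The case $p<2$.** We use the spiked Gaussian instance familiar from [PW12, ANPW13]. Take $\mathbf B=\mathbf I$, and compare $\mathbf g$ with $\mathbf g+\lambda\mathbf e_j$, where $j\in[d]$ is uniform and $\lambda=0.01\sqrt{d/m}$. The sketches are at distance at most $\lambda\,\mathbb E_j\|\mathbf S\mathbf e_j\|_2\le0.01$. With probability $0.99$, $\|\mathbf g\|_q=O(d^{1/q}\sqrt{\log d})$. Dividing both vectors by this bound gives the claim.

**The case $p>2$.** Consider the sets $\{\mathbf b:|\mathbf b^\top\mathbf x|\ge1/4\}$, where $\mathbf x$ ranges over the unit vectors of a subspace of dimension $l$. They have VC dimension $O(l)$. By uniform convergence [Ver18, Section 8.3], there is an absolute constant $C_3$ with the following property. For any distribution, $C_3l$ independent samples estimate the probabilities of all these sets within $0.1$, with probability $0.99$.

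Each set has Gaussian measure above $0.8$. Taking $l=d$, we can fix $\mathbf B$ with $C_3d$ rows $\mathbf b_j$, each of length at most $2\sqrt d$, such that every unit $\mathbf x$ has $|\mathbf b_j^\top\mathbf x|\ge1/4$ for at least $70\%$ of the rows.

Draw $s=C_3m$ uniform row indices $j_1,\dots,j_s$ and standard Gaussians $\xi_1,\dots,\xi_s$, all independently. Compare
$$\mathbf a_0=\sum_{l=1}^s\xi_l\mathbf b_{j_l}\qquad\text{with}\qquad\mathbf a_1=\mathbf a_0+\lambda\mathbf g,\quad\text{where }\lambda=0.01\,m^{1/4}.$$
Given the indices, the sketches are centered Gaussians with covariances $\Sigma$ and $\Sigma+\lambda^2\mathbf I$, where $\Sigma=\sum_l\mathbf S\mathbf b_{j_l}\mathbf b_{j_l}^\top\mathbf S^\top$. Uniform convergence on the row space of $\mathbf S$ gives $\Sigma\succeq(m/32)\mathbf I$ with probability $0.99$. In that case the KL divergence of the second Gaussian from the first is at most $\frac m4(32\lambda^2/m)^2$. By Pinsker's inequality, the overall TV distance is at most $0.02$.

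Write $\mathbf a_0=\mathbf B^\top\mathbf f$, where $f_j$ is the sum of the $\xi_l$ with $j_l=j$. Since $q<2$, we have $\mathbb E\|\mathbf f\|_q^q\le s$. So $\|\mathbf a_0\|_{\mathbf B}=O(m^{1/q})$ with probability $0.99$.

Also $\mathbb E\|\mathbf B\mathbf g\|_p^p=O(d^{1+p/2})$, and $\|\mathbf B\mathbf x\|_p\ge\|\mathbf x\|_2/4$ for all $\mathbf x$. Hence, with probability $0.99$,
$$\Omega(d^{1/2-1/p})\le\frac{\|\mathbf g\|_2^2}{\|\mathbf B\mathbf g\|_p}\le\|\mathbf g\|_{\mathbf B}\le8\sqrt d.$$
After dividing by the bound on $\|\mathbf a_0\|_{\mathbf B}$, the norm of $\mathbf a_1$ lies between $\Omega(d^{1/2-1/p}/m^{3/4-1/p})-1$ and $d$. This proves the claim for small $c$. ∎

## 4 Lower bounds for the maximum sensitivity

We hide one row from $\mathcal D_1$ among many rows from $\mathcal D_0$. The right queries are shared by all rows, so they cannot be adapted to most of them. The left queries put negligible weight on most rows.

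**Theorem 4.1.** *Suppose there is an $(m,K)$-hard instance with $N\le d^2$ rows, and let $d^{p+9}\le n\le2^d$. Consider an algorithm that is given a matrix $\mathbf B'$ with*
$$\|\mathbf B'\mathbf x\|_p^p\le\|\mathbf A\mathbf x\|_p^p\le2\|\mathbf B'\mathbf x\|_p^p\quad\text{for all }\mathbf x.$$
*If it adaptively makes at most $m$ right products and at most $n/d^9$ left products with $\mathbf A\in\mathbb R^{n\times d}$, then it cannot $K$-approximate $\|\boldsymbol\sigma_p(\mathbf A)\|_\infty$ with probability $2/3$ on all inputs.*

*Proof.* Hardness forces $m<d$. By John's theorem, we may change basis so that $\|\mathbf a\|_{\mathbf B}\le\|\mathbf a\|_2\le\sqrt d\,\|\mathbf a\|_{\mathbf B}$. Set
$$\rho=\lceil2^{p+1}\rceil,\qquad\nu=\Big\lfloor\frac n{\rho N+1}\Big\rfloor,\qquad R=\rho\nu,\qquad\delta=\frac1{100\sqrt d}.$$
Then $\nu\ge n/d^3\ge d^{p+6}$, and the number $\ell$ of left products is at most $\nu/d^6$.

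**The inputs.** In the *null case*, $\mathbf X\in\mathbb R^{\nu\times d}$ has independent rows $\mathbf a_j\sim\mathcal D_0$. In the *planted case*, one uniformly random row is drawn from $\mathcal D_1$ instead. Let $\mathbf G$ be a standard Gaussian matrix. The matrix $\mathbf A$ consists of $R$ copies of $\mathbf B$, the rows of $\mathbf X+\delta\mathbf G$, and zero rows.

Since $\nu\le2^d$, all rows of $\delta\mathbf G$ have length at most $0.1$ with probability $1-o(1)$. The $p$-th powers of the $\mathbf B$-norms of the rows of $\mathbf X+\delta\mathbf G$ then sum to at most $1.1^p\nu+(2d)^p\le R$. So $\mathbf B'=R^{1/p}\mathbf B$ is a valid embedding in both cases.

Rows of $\mathbf B$ have $\mathbf B$-norm at most $1$. The maximum sensitivity is therefore at most $1.1^p/R$ in the null case and at least $3.9^pK/(2R)$ in the planted case. A successful algorithm distinguishes the cases with advantage $1/3-o(1)$. We fix its random coins and bound this advantage.

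**Simplifying the oracle.** Only the block $\mathbf X+\delta\mathbf G$ is unknown. We may assume that the right queries to it are orthonormal, and likewise the left queries.

For a new right query $\mathbf x$, the component of the answer in the span of the earlier left queries is already known. On the orthogonal complement of that span, $\mathbf G\mathbf x$ is standard Gaussian given $\mathbf X$ and the history. The same holds for left queries. So the algorithm can be simulated using an oracle that answers unit vectors with $\mathbf X\mathbf x+\delta\mathbf g$ or $\mathbf X^\top\mathbf y+\delta\mathbf g$, where $\mathbf g$ is fresh standard Gaussian noise each time.

Next, round every right query to a fixed $(1/\nu)$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le(3\nu)^d$. Since $\|\mathbf X\|_F\le\sqrt\nu\,d^{3/2}$, this changes the law of the transcript by at most $md^{3/2}/(\delta\sqrt\nu)=o(1)$. Adding dummy queries, we assume there are exactly $m$ right and $\ell$ left queries.

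**Comparing transcripts.** Collect the right answers in $\mathbf Y\in\mathbb R^{\nu\times m}$, with rows $\mathbf y_j$, and the left answers in $\mathbf Z\in\mathbb R^{\ell\times d}$. The transcript $(\mathbf Y,\mathbf Z)$ determines the right queries $\mathbf S\in\mathbb R^{m\times d}$. It also determines the left queries $\mathbf W\in\mathbb R^{\ell\times\nu}$, whose columns we denote by $\mathbf w_j$. Let $\varphi$ be the centered Gaussian density with covariance $\delta^2\mathbf I$ in the relevant dimension. Given $\mathbf X$, the transcript has density
$$\varphi(\mathbf Z-\mathbf W\mathbf X)\prod_j\varphi(\mathbf y_j-\mathbf S\mathbf a_j).\tag{4.1}$$

Any two possible rows are within distance $D=2d^{3/2}$. Suppose that $\mathbf X'$ differs from $\mathbf X$ only in row $j$. Expanding the square gives
$$\varphi(\mathbf Z-\mathbf W\mathbf X')\ge e^{-\epsilon_j}\varphi(\mathbf Z-\mathbf W\mathbf X),\qquad\epsilon_j=\frac{D\|(\mathbf Z-\mathbf W\mathbf X)^\top\mathbf w_j\|_2+D^2\|\mathbf w_j\|_2^2}{\delta^2}.\tag{4.2}$$

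Let $f_0^{\mathbf S}$ and $f_1^{\mathbf S}$ be the densities of $\mathbf S\mathbf a+\delta\mathbf g$ under $\mathcal D_0$ and $\mathcal D_1$, and put $\lambda_{\mathbf S}=\min(1,f_1^{\mathbf S}/f_0^{\mathbf S})$. Suppose row $j$ is planted. Apply (4.2) in (4.1), with an arbitrary null row $\mathbf a_j$ as the reference, and integrate out the planted row. This produces the factor $f_1^{\mathbf S}(\mathbf y_j)$. Then average over $\mathbf a_j$ with respect to the probability measure $\varphi(\mathbf y_j-\mathbf S\mathbf a_j)\,\mathcal D_0(d\mathbf a_j)/f_0^{\mathbf S}(\mathbf y_j)$. For every set $\mathcal E$ of transcripts, we obtain
$$\Pr[\mathcal E\mid\text{row $j$ planted}]\ge\mathbb E_{\rm null}\left[\mathbb 1_{\mathcal E}\,\lambda_{\mathbf S}(\mathbf y_j)\,e^{-\epsilon_j}\right].$$
Averaging over $j$ yields
$$\Pr_{\rm null}[\mathcal E]-\Pr_{\rm planted}[\mathcal E]\le\mathbb E_{\rm null}\frac1\nu\sum_j\left(1-\lambda_{\mathbf S}(\mathbf y_j)\right)+\mathbb E_{\rm null}\frac1\nu\sum_j\epsilon_j.\tag{4.3}$$

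For the first term, draw the noise for the right queries in advance, so that $\mathbf y_j=\mathbf S\mathbf a_j+\delta\mathbf g_j$. For each fixed $\mathbf S\in\mathcal N^m$, the variables $1-\lambda_{\mathbf S}(\mathbf S\mathbf a_j+\delta\mathbf g_j)$ are independent and lie in $[0,1]$. Their mean is $\mathrm{TV}(f_0^{\mathbf S},f_1^{\mathbf S})\le0.1$. By Hoeffding's inequality, their average is at most $0.11$ for all $\mathbf S\in\mathcal N^m$ at once, except with probability $(3\nu)^{d^2}e^{-\nu/5000}=o(1)$. This covers the adaptively chosen $\mathbf S$.

For the second term, we have $\sum_j\|\mathbf w_j\|_2^2=\ell$. Each left query is chosen before its noise is drawn, so orthogonality of martingale increments gives
$$\mathbb E\sum_j\|(\mathbf Z-\mathbf W\mathbf X)^\top\mathbf w_j\|_2^2=\delta^2d\ell.$$
The second term is therefore at most $(D/\delta)\sqrt{d\ell/\nu}+(D/\delta)^2\ell/\nu$. This is $o(1)$, because $D/\delta=200d^2$ and $\ell/\nu\le d^{-6}$.

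The advantage is thus at most $0.11+o(1)$, a contradiction. ∎

## A Omitted proofs: moment matching

*Proof of Lemma 2.3.* As $\mu_0,\mu_1$ range over all distributions on $[-1,1]$, the points
$$\Big((\mathbb E_{\mu_1}\zeta^j-\mathbb E_{\mu_0}\zeta^j)_{j=1}^t,\ \ \mathbb E_{\mu_1}|\zeta|^q-\Gamma\,\mathbb E_{\mu_0}|\zeta|^q-\Gamma\varepsilon^q\Big)$$
form a compact convex subset of $\mathbb R^{t+1}$. Suppose that this set misses the ray $\{0\}\times[0,\infty)$. Then some linear functional is negative on the set and nonnegative on the ray. Its last coefficient is nonnegative, and taking $\mu_0=\mu_1$ shows that it is nonzero. Normalize it to $1$.

Evaluating the functional on point masses gives a polynomial $F$ of degree at most $t$ such that
$$|u|^q-F(u)<\Gamma(|v|^q+\varepsilon^q)-F(v)\quad\text{for all }u,v\in[-1,1].$$
After adding a constant to $F$ and passing to its even part, we have
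$$|u|^q\le F(u)\le\Gamma(|u|^q+\varepsilon^q)\quad\text{on }[-1,1].$$
In particular $|F|\le2\Gamma$ on this interval. Markov's polynomial inequality then gives $|F^{(j)}|\le2\Gamma t^{2j}$ there.

If $q<2$, Taylor's theorem yields
$$\varepsilon^{q/2}\le F(\sqrt\varepsilon)\le\Gamma\varepsilon^q+\Gamma t^4\varepsilon.$$

If $2<q<4$, Taylor's theorem gives $|F(u)-c_0-c_2u^2|\le\Gamma t^8u^4$, where $0\le c_0\le\Gamma\varepsilon^q$. Evaluating at $u=\varepsilon$ gives $c_2\le2\Gamma\varepsilon^{q-2}+\Gamma t^8\varepsilon^2$. Therefore
$$\varepsilon^{q/2}\le F(\sqrt\varepsilon)\le3\Gamma\varepsilon^{q-1}+2\Gamma t^8\varepsilon^2.$$

In both cases, every exponent of $\varepsilon$ on the right exceeds $q/2$. This contradicts $\varepsilon\le(\Gamma t)^{-C_0}$ when $C_0$ is large enough. ∎

*Proof of Lemma 2.4.* Only the component along $\mathbf v$ matters, so consider $g+\rho\zeta$ with $\rho=\|\mathbf v\|_2$. Its density relative to the standard normal law is $\sum_j\rho^j\,\mathbb E[\zeta^j]\,\mathrm{He}_j/j!$, where the Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. The moments of $\mu_0$ and $\mu_1$ agree for $j\le t$ and differ by at most $2$ otherwise. By Cauchy–Schwarz and $j!\ge(j/e)^j$,
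$$\mathrm{TV}^2\le\sum_{j>t}\frac{\rho^{2j}}{j!}\le\sum_{j>t}\Big(\frac{e\rho^2}j\Big)^j\le\sum_{j>t}4^{-j}\le4^{-t}.\qquad∎$$
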